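# Optimal sampling of functional data: exact minimax risks for the regression function and its derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent curves $Y_i=m+\varepsilon_i$ on $[0,1]$, each of which can be read at $N\ge2$ times chosen by the experimenter. The function $m$ has Sobolev smoothness $s$, and the first derivative of the error covariance $\rho$ jumps by $\alpha(x)>0$ across the diagonal. We determine the asymptotic minimax integrated risk over all estimators and all sampling plans, including sequential ones. For the estimation of $m$ it is equivalent to
$$\frac1n\int_0^1\rho(x,x)\,dx+\frac{1}{n(N-1)}\Big(\frac{\log n}{2\pi s}\int_0^1\sqrt{\alpha}\Big)^2$$
along every sequence $N=N_n$. Two readings per curve therefore give the parametric rate up to a factor $\log^2 n$. The transition from sparse to dense data occurs at $N\asymp\log^2n$, whereas common and independent designs require a power of $n$. The exact minimax constant is also obtained for every derivative of order less than $s$.

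## 1. Introduction

Estimating a mean curve and its derivatives is usually the first step in the analysis of functional data. When readings are costly, one must also decide when to read each curve and how often.

For curves observed on a common grid, Hart and Wehrly [12] and Benhenni and Rachdi [3] expand the risk of kernel estimators. Benhenni and Degras [2] treat local polynomial estimators of the regression function and its derivatives. They show that the jump $\alpha$ of the covariance derivative governs the effect of smoothing on the variance. Motivated by sampling costs, they also optimize the density of the grid. This optimization concerns one family of estimators and one family of designs, and it acts only on the bias.

Minimax theory has been developed for prescribed designs. Cai and Yuan [6] obtain the rate $N^{-2s}+n^{-1}$ for a common design, and $(nN)^{-2s/(2s+1)}+n^{-1}$ for noisy readings at independent random times. In both cases the parametric rate requires $N\gtrsim n^{1/(2s)}$. Related phase transitions are studied in [4, 14, 19], and nearly optimal rates for derivatives under a common design are given in [5].

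Optimal design under correlated errors goes back to Sacks and Ylvisaker [17]. It covers in particular parametric regression, the reconstruction of one path [18], and certain series estimators [7]. Our problem can also be viewed as parametric integration, for which Heinrich and Sindambiwe [13] developed multilevel Monte Carlo methods. The errors of [2] fall in the borderline case where the usual multilevel analysis gives an upper bound with a squared logarithm [9]. We borrow the multilevel principle, in the randomized form of [16]. That analysis gives neither a lower bound for a fixed covariance nor the best constant. To our knowledge, the smallest risk attainable with $N$ readings per curve has not been determined.

In this paper we solve this problem asymptotically in the model of [2].

First, we construct a sampling plan and a linear estimator of $m$, and bound their risk to second order without distributional assumptions.

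Second, we prove that under Gaussian errors no plan and no estimator can improve on this bound, even in the constant of the second term. This holds from $N=2$ almost up to $n^{1/(2s-1)}$, and it places the phase transition at $N\asymp\log^2n$.

Third, we find the exact minimax constant for the derivatives. The optimal sampling density is proportional to $\sqrt\alpha$ for $m$ and for its derivatives alike.

Fourth, we show that the estimator of $m$ has the same normal limit as the average of the complete curves once $N\gg\log^2n$.

Section 2 defines the sampling plans and the estimator, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2. Sampling plans and estimators

We consider the model
$$Y_i(x)=m(x)+\varepsilon_i(x),\qquad x\in[0,1],\quad i=1,\dots,n,\tag{1}$$
where the $\varepsilon_i$ are i.i.d. centered processes with continuous paths and covariance $\rho$. As in [2], there is no additional measurement noise. Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $H^s$ for the Sobolev space of integer order $s\ge1$. The regression function belongs to
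$$\mathcal W=\{m\in H^s:\ \|m\|^2+\|m^{(s)}\|^2\le Q\}.$$

A *sampling plan* successively selects a unit $i$ and a time $x$, and reads $Y_i(x)$. Each selection may depend measurably on all earlier readings and on an independent randomization. No unit is read more than $N$ times. For $0\le\nu<s$, define
$$\mathcal R_\nu(n,N)=\inf_{\text{plans}}\ \inf_{\hat m_\nu}\ \sup_{m\in\mathcal W}\ \mathbb E\|\hat m_\nu-m^{(\nu)}\|^2 .\tag{2}$$
The plans and estimators in (2) may depend on $\rho$, $s$ and $Q$. The results involve the quantity
$$L=\frac1{2s}\log\frac{n}{N^{2s-1}} .\tag{3}$$

We now describe a plan for estimating $m$ when $L$ is large. Put $\Lambda=L^{1/3}$. Let $M$ be the largest odd integer not exceeding $\max(1,N/\Lambda)$, and let $q=N-M$. Let $K$ be the smallest multiple of $M$ that is at least $(nN)^{1/(2s)}$.

Given a density $f$ with distribution function $F$, set $t_r=F^{-1}((r+\frac12)/K)$ for $0\le r<K$. Extend this grid to the indices $r\in\mathbb Z_{2K}$ by the reflection $t_{-1-r}=t_r$. Finally, let
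$$\ell_*=\lceil\Lambda K/M\rceil,\qquad c_\ell=\frac{4}{\pi(4\ell^2-1)},\qquad \Gamma=\sum_{\ell=1}^{\ell_*}\ell c_\ell .$$

For each unit, draw independently an index $U$, uniform on $\mathbb Z_{2K}$, and a lag $\ell\in\{1,\dots,\ell_*\}$ with probability $\ell c_\ell/\Gamma$. Read $y_r=Y(t_r)$ at the $N$ indices
$$U+2Kj/M\quad(0\le j<M)\qquad\text{and}\qquad U+j\ell\quad(1\le j\le q).\tag{4}$$
Each unit is thus read on a coarse grid and on one cluster, whose spacing is roughly uniform on a logarithmic scale.

To define the estimator, put $\omega_k=\pi k/K$. Let $P$ be the linear combination of the vectors $(e^{\mathrm i\omega_kr})_r$, $|k|<M/2$, that interpolates $y$ on the coarse grid. With $(\mathbf e_r)$ the canonical basis indexed by $\mathbb Z_{2K}$, set
$$g=\frac{2K\Gamma}{q\ell}\sum_{j=0}^{q-1}\big(y_{U+(j+1)\ell}-y_{U+j\ell}\big)\sum_{r=0}^{\ell-1}\mathbf e_{U+j\ell+r}.\tag{5}$$
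Let $\tau(\omega)=\sum_{\ell\le\ell_*}c_\ell|1-e^{\mathrm i\ell\omega}|^2$. Let $G$ be the convolution on $\mathbb Z_{2K}$ with Fourier multiplier $(e^{-\mathrm i\omega_k}-1)/\tau(\omega_k)$ for $M/2<k<2K-M/2$, and $0$ at the other frequencies.

For a vector $v$, let $\mathcal Sv(x)$ be the value at $x$ of the polynomial of degree at most $s-1$ that interpolates $v$ at the $s$ grid points nearest to $x$. Writing $\bar Z$ for the average over units, we define
$$Z_r=\tfrac12\{(P+Gg)_r+(P+Gg)_{-1-r}\},\qquad \hat m=\mathcal S\bar Z .\tag{6}$$
The construction is designed so that $\mathbb E(Z\mid Y)=y$. In other words, $N$ readings give an unbiased copy of the curve on a much finer grid.

## 3. Asymptotic study

### 3.1. Risk expansions

We use the following assumptions.

- **(A1)** The restriction of $\rho$ to the closed triangle $\{0\le x\le y\le1\}$ is twice continuously differentiable. The jump $\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+)$, extended by continuity, is positive on $[0,1]$.
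- **(A2)** The density $f$ is positive and Lipschitz on $[0,1]$.
- **(A3)** The errors are Gaussian, and the reproducing kernel Hilbert space $\mathcal H$ of $\rho$ contains $H_0^1=\{v\in H^1:v(0)=v(1)=0\}$.

Assumptions (A1) and (A3) hold for the Wiener process, the Brownian bridge and the Ornstein–Uhlenbeck process. They remain true when an independent Gaussian process with $C^2$ covariance is added. Assumption (A3) is used only for lower bounds.

Put
$$V(f)=\int_0^1\frac{\alpha}{f},\qquad a=\int_0^1\sqrt\alpha,\qquad f_0=\frac{\sqrt\alpha}{a}.$$
By the Cauchy–Schwarz inequality, $V(f)\ge a^2$, with equality only for $f=f_0$. All limits are taken as $n\to\infty$, with $N=N_n\ge2$.

**Theorem 1.** *Assume (A1), (A2) and $N=o(n^{1/(2s-1)})$. Then the estimator (6) satisfies*
$$\sup_{m\in\mathcal W}\mathbb E\|\hat m-m\|^2\le\frac1n\int_0^1\rho(x,x)\,dx+\frac{L^2}{\pi^2n(N-1)}\{V(f)+o(1)\}.\tag{7}$$

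The main result is that (7) with $f=f_0$ cannot be improved.

**Theorem 2.** *Assume (A1), (A3) and $N^{2s-1}\le n/(\log n)^{2s}$. Then*
$$\mathcal R_0(n,N)=\frac1n\int_0^1\rho(x,x)\,dx+\frac{a^2L^2}{\pi^2n(N-1)}\{1+o(1)\}.\tag{8}$$

**Remark 1.** The first term of (8) is the risk of the average of the $n$ complete curves. The second is the price of reading each curve only $N$ times, and it is identified exactly even when it is of much smaller order than the first.

**Remark 2.** The proof of the lower bound also applies to plans that evaluate $N$ arbitrary continuous linear functionals of each curve, with $N$ in place of $N-1$. When $N\to\infty$, such measurements are therefore no better than point readings, even at second order.

We turn to the derivatives. For a probability measure $\mu$ on $(0,\infty)$, which represents a distribution of lags, put $\psi_\mu(u)=\int z^{-1}|1-e^{\mathrm iuz}|^2\mu(dz)$. For $1\le\nu<s$, let $\varphi(u)=(1-|u|^{s-\nu})_+$ and
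$$\kappa=\kappa_{s,\nu}=\inf_\mu\ \frac1\pi\int_0^1\frac{u^{2\nu}\varphi(u)^2}{\psi_\mu(u)}\,du .\tag{9}$$
This constant is finite, as the unit mass at $1$ shows. It is positive because $\psi_\mu(u)\le2|u|$. Define
$$\mathcal C(Q)=\min_{W>0}\{QW^{-2(s-\nu)}+\kappa W^{2\nu}\}=\Big(\frac{sQ}{\nu}\Big)^{\nu/s}\Big(\frac{s\kappa}{s-\nu}\Big)^{1-\nu/s}.$$

**Theorem 3.** *Assume (A1), (A3), $1\le\nu<s$ and $N=o(n^{1/(2s-1)})$. Then*
$$\mathcal R_\nu(n,N)=\mathcal C(Q)\Big(\frac{a^2}{n(N-1)}\Big)^{1-\nu/s}\{1+o(1)\}.$$

**Remark 3.** This risk is approached by a kernel estimator based on one equispaced cluster per curve. The location of the cluster has density $f_0$, and its spacing is of order $(nN)^{-1/(2s)}$. Derivatives thus call for lags of a single order of magnitude, while $m$ calls for many.

### 3.2. Optimal sampling densities and numbers of readings

At first order, no restriction on $N$ is needed.

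**Corollary 4.** *Assume (A1) and (A3). For every sequence $N\ge2$,*
$$n\,\mathcal R_0(n,N)\sim\int_0^1\rho(x,x)\,dx+\frac{a^2\log^2n}{4\pi^2s^2(N-1)} .\tag{10}$$
*In particular, the rate $1/n$ is attainable if and only if $\log^2n=O(N)$. The risk of the average of the complete curves is asymptotically attainable if and only if $\log^2n=o(N)$.*

The two standard designs need a power of $n$ readings per curve, even without measurement noise.

**Proposition 5.** *Assume (A1), (A3), $0\le\nu<s$ and $2\le N\le n$. For some $c>0$, the maximal risk over $\mathcal W$ of any estimator of $m^{(\nu)}$ is at least*

1. *$cN^{-2(s-\nu)}$ under any fixed common design;*
2. *$c(nN^2\log n)^{-2(s-\nu)/(2s+1)}$ if all the times are i.i.d. with a given bounded density.*

**Remark 4.** Suppose that only the total number of readings $B=nN$ is limited. By (10), the smallest risk for $m$ is equivalent to $(a\log B)^2/(4\pi^2s^2B)$, and it is reached when $1\ll N\ll\log^2B$. The best common design gives the order $B^{-2s/(2s+1)}$.

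**Remark 5.** Unlike the bias-optimal density of [2], $f_0$ does not depend on $m$. The same density appears in the reconstruction of a single path [18].

It can be estimated at no asymptotic cost in (8). Suppose that $f_0$ lies in a known class $\mathcal F$ of densities, defined by a positive lower bound and a Lipschitz bound. Read $n_0=\lceil L\rceil$ pilot units at $X_i$ and $X_i+1/n$, with $X_i$ uniform on $[0,1-1/n]$. Let $\hat f$ minimize
$$\hat V(f)=\frac n{n_0}\sum_{i\le n_0}\frac{\{Y_i(X_i+1/n)-Y_i(X_i)\}^2}{f(X_i)}$$
over $\mathcal F$. For Gaussian errors and fixed $f$, we have $\mathbb E|\hat V(f)-V(f)|\to0$ uniformly in $m\in\mathcal W$. Since $\mathcal F$ is compact in the supremum norm, $\mathbb E\sup_{\mathcal F}|\hat V-V|\to0$, and so $\mathbb EV(\hat f)\to a^2$. The bound (7) is uniform over $\mathcal F$, and discarding the pilot units costs only $O(L/n^2)$.

### 3.3. Asymptotic normality

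**Corollary 6.** *Under the assumptions of Theorem 1, suppose that $N/\log^2n\to\infty$. Then $\sqrt n(\hat m-m)$ converges in distribution in $L^2[0,1]$ to the centered Gaussian process with covariance $\rho$.*

## 4. Discussion

In model (1), the distribution of the gaps between readings of the same curve determines the rate of convergence, while the sampling density affects only the constant. Optimizing both reduces the number of readings needed for efficient estimation of $m$ from a power of $n$ to slightly more than $\log^2n$. The factor $N-1$ in Theorems 2 and 3 reflects the fact that fine-scale information is carried by increments.

These gains rely on exact readings. With additional measurement noise of fixed variance, short increments carry little information, and the usual regression rate $(nN)^{-2s/(2s+1)}$ reappears. The plans also use the value of $s$, and the constant $\kappa_{s,\nu}$ is given by a convex minimization for which we have no closed form. Finally, the relative error in (8) may vanish slowly, and we have not studied finite samples.

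## Appendix: Proofs

The constants $c,C$ never depend on $n$, $N$, $m\in\mathcal W$ or the plan. They depend on $f$ only through its lower bound and Lipschitz constant. They may depend on an auxiliary parameter $\eta$ once it has been fixed.

Under (A1), $\rho^{(1,1)}$ is bounded off the diagonal and
$$\rho(x,y)=\rho(0,x)+\rho(0,y)-\rho(0,0)+\int_0^{x\wedge y}\alpha+\int_0^x\!\!\int_0^y\rho^{(1,1)} .\tag{11}$$
Indeed, for $x\le y$ the two sides agree at $x=0$ and have the same derivative in $x$. Hence the increments of $\varepsilon$ over two intervals $I,I'$ have covariance $\int_{I\cap I'}\alpha+O(|I||I'|)$.

### Proof of Theorem 1: unbiasedness

We have $L\to\infty$. The definitions give
$$\frac q{N-1}\to1,\qquad M\ge\frac N{3\Lambda},\qquad \frac{q\ell_*}K\le6\Lambda^2,\qquad \Gamma=\frac{\log\ell_*}\pi+O(1)\sim\frac L\pi .$$
For vectors on $\mathbb Z_{2K}$, write $|v|^2=(2K)^{-1}\sum_r|v_r|^2$ and $(\nabla v)_r=v_{r+1}-v_r$. Expand $y_r=\sum_k\hat y_ke^{\mathrm i\omega_kr}$, and let $y^\flat$ be the part of this sum with $|k|<M/2$.

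The $k$th coefficient of $P$ is $\sum_{k'\equiv k\ (\mathrm{mod}\ M)}\hat y_{k'}e^{\mathrm i(\omega_{k'}-\omega_k)U}$. Since $U$ is uniform,
$$\mathbb E(P\mid Y)=y^\flat,\qquad \mathbb E(|P-y^\flat|^2\mid Y)=|y-y^\flat|^2 .\tag{12}$$

By (5),
$$\mathbb E(g_r\mid Y)=\sum_{\ell\le\ell_*}c_\ell\sum_{j=0}^{\ell-1}(y_{r-j+\ell}-y_{r-j}).$$
This is a convolution of $y$ with multiplier $\tau(\omega)/(e^{-\mathrm i\omega}-1)$ at $\omega\neq0$. Hence $\mathbb E(Gg\mid Y)=y-y^\flat$. As $y$ is invariant under $r\mapsto-1-r$, we obtain $\mathbb E(Z\mid Y)=y$.

Identifying functions with their values on the grid, we therefore have
$$\mathbb E\|\hat m-m\|^2=\|\mathcal Sm-m\|^2+\frac1n\mathbb E\|\mathcal S\varepsilon\|^2+\frac1n\mathbb E\|\mathcal S(Z-y)\|^2 .\tag{13}$$

The weights defining $\mathcal Sv(x)$ are bounded, sum to one, and involve only grid points within $C/K$ of $x$. Taylor's formula gives
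$$|\mathcal Sm(x)-m(x)|\le CK^{1-s}\int_{|u-x|\le C/K}|m^{(s)}(u)|\,du,$$
so that $\|\mathcal Sm-m\|^2\le CK^{-2s}\le C/(nN)$. Since $\rho$ is Lipschitz,
$$\mathbb E\|\mathcal S\varepsilon\|^2=\int_0^1\rho(x,x)\,dx+O(1/K),\qquad \mathbb E\|\mathcal S\varepsilon-\varepsilon\|^2=O(1/K).\tag{14}$$
As $K\ge N$, only the last term of (13) remains to be studied.

### Proof of Theorem 1: variance term

Let $b_r^2/K$ be the length of the cell $[F^{-1}(r/K),F^{-1}((r+1)/K)]$, with $b_r>0$, and put $b_{-1-r}=b_r$. Then $b_r^2=1/f(t_r)+O(1/K)$ and $|b_{r+1}-b_r|\le C/K$. Comparing $\mathcal Sv$ with $v_r$ on the $r$th cell gives $\|\mathcal Sv\|\le|bv|+C|\nabla v|$ for every reflection-invariant $v$.

Put $\tilde g_r=(g_r-g_{-2-r})/2$. The operator $G$ is the difference $g\mapsto(g_{r-1}-g_r)_r$ followed by an even convolution. Hence the symmetrization of $Gg$ in (6) equals $G\tilde g$. We show below that $G$ has norm at most $2$. Symmetrization and conditional centering do not increase second moments, so
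$$\{\mathbb E\|\mathcal S(Z-y)\|^2\}^{1/2}\le\{\mathbb E|bG\tilde g|^2\}^{1/2}+C\{\mathbb E|\nabla g|^2+\mathbb E|P-y^\flat|^2\}^{1/2}.\tag{15}$$

*Increments.* Write $\delta=\ell/K$ and $\vartheta=q\ell/K$. Since $\|m'\|\le C$, each squared increment of $m$ at lag $\ell$ is at most $C\delta$, and their average over $\mathbb Z_{2K}$ is at most $C\delta^2$. Together with (11), this gives
$$\mathbb E(y_{r+\ell}-y_r)^2\le C\delta,\qquad \frac1{2K}\sum_rb_r^2\,\mathbb E(y_{r+\ell}-y_r)^2\le\delta\{V(f)+C\delta\}.\tag{16}$$
For the second bound we used $K^{-1}\sum_{r<K}\alpha(t_r)/f(t_r)^2=V(f)+O(1/K)$.

The vector $g$ is obtained by wrapping a step sequence of length $q\ell$ around $\mathbb Z_{2K}$, and each index is covered at most $1+\vartheta$ times. By the Cauchy–Schwarz inequality and (16),
$$\mathbb E(|g|^2\mid U,\ell)\le\frac{C(1+\vartheta)\Gamma^2}{q},\qquad \mathbb E(|\nabla g|^2\mid U,\ell)\le\frac{C(1+\vartheta)\Gamma^2}{q\ell}.\tag{17}$$

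*The remainder in (15).* The lag $\ell$ has probability at most $C/(\ell\Gamma)$. Thus (17) gives $\mathbb E|\nabla g|^2\le C\Gamma\Lambda^2/q=o(L^2/N)$.

For $M/2<k<2K-M/2$, we have $|1-e^{\mathrm i\omega_k}|\ge M/K$. The average of $|1-e^{\mathrm i\ell\omega_k}|^2$ over $0\le\ell<4K/M$ is therefore at least $1$. Parseval's identity, (12) and (16) now give $\mathbb E|P-y^\flat|^2\le C/M=o(L^2/N)$.

*The operator $G$.* The Fourier series of $|\sin|$ can be written as
$$\sum_{\ell\ge1}c_\ell|1-e^{\mathrm i\ell\omega}|^2=|1-e^{\mathrm i\omega}| .$$
Its tail beyond $\ell_*$ is at most $2/\ell_*$. On the frequencies retained by $G$, it follows that
$$1-2/\Lambda\le\tau(\omega_k)/|1-e^{\mathrm i\omega_k}|\le1 .$$
Hence $G$ is within $C/\Lambda$, in operator norm, of the convolution $H$ whose multiplier is $-\mathrm ie^{-\mathrm i\omega_k/2}$ on those frequencies and $0$ elsewhere. The operator $H$ is a discrete Hilbert transform and has norm $1$.

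Summing a geometric series shows that the kernel of $H$ is at most $1/|r|$ in absolute value for $0<|r|\le K$. All entries of the commutator $bH-Hb$ are therefore $O(1/K)$. Since $\tilde g$ has at most $2q\ell$ nonzero entries, $|(bH-Hb)\tilde g|\le C\sqrt\vartheta\,|\tilde g|$. Consequently,
$$|bG\tilde g|\le(1+C\sqrt\vartheta+C/\Lambda)\,|b\tilde g| .\tag{18}$$

*Short lags.* Fix $\ell$ with $\vartheta\le1/\Lambda$. The arc $\{U,\dots,U+q\ell-1\}$ meets its image under $r\mapsto-2-r$ with probability at most $\vartheta$. On that event we use (17). On the complement, the two terms defining $\tilde g$ have disjoint supports, and
$$|b\tilde g|^2\le(1+C\delta)\frac{\Gamma^2}{q^2\delta}\sum_{j=0}^{q-1}b_{U+j\ell}^2\big(y_{U+(j+1)\ell}-y_{U+j\ell}\big)^2 .$$
Each index $U+j\ell$ is uniform. By (16) and (18),
$$\mathbb E(|bG\tilde g|^2\mid\ell)\le\{V(f)+C\Lambda^{-1/2}\}\,\Gamma^2/q .$$

*Long lags.* By (17), the lags with $\vartheta>1/\Lambda$ contribute to $\mathbb E|bG\tilde g|^2$ at most
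$$\frac{C\Gamma}q\sum_{K/(q\Lambda)<\ell\le\ell_*}\Big(\frac1\ell+\frac qK\Big)\le\frac{C\Gamma\Lambda^2}{q}=o(L^2/N).$$

Inserting these bounds in (15) gives
$$\mathbb E\|\mathcal S(Z-y)\|^2\le\frac{L^2}{\pi^2(N-1)}\{V(f)+o(1)\},\tag{19}$$
and (7) follows from (13). $\square$

### Two lemmas for the lower bounds

Let $\|\cdot\|_\rho$ be the norm of $\mathcal H$, and write $\rho_x=\rho(x,\cdot)$. Given a plan, let $\Pi_i$ be the orthogonal projection of $\mathcal H$ onto the span of the $\rho_x$, where $x$ runs over the times at which unit $i$ is read.

We use the van Trees inequality [10]. For a real parameter in a regular model with a compactly supported $C^1$ prior density, it states that the Bayes quadratic risk is at least $1/(J+\mathcal I)$. Here $J$ is the mean Fisher information of the model and $\mathcal I$ is the Fisher information of the prior. The density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$, which we call the cosine prior, has information $\pi^2/r^2$.

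**Lemma 7.** *Assume (A3). Let $m=\sum_{k\le d}\theta_kv_k$ with $v_k\in\mathcal H$. Suppose that the $\theta_k$ are independent, with compactly supported $C^1$ densities of information $\mathcal I_k$. Then, for every plan and every estimator,*
$$\mathbb E(\hat\theta_k-\theta_k)^2\ge\frac1{J_k+\mathcal I_k},\qquad J_k=\mathbb E\sum_{i=1}^n\|\Pi_iv_k\|_\rho^2 .$$

*Proof.* Consider a step at which unit $i$ is read at $x$, and let $\Pi$ be the projection associated with the earlier times of this unit. The selections are functions of the past. By induction, the conditional law of the reading is therefore the same as for fixed times. It is normal with variance $\|\rho_x-\Pi\rho_x\|_\rho^2$, and its mean is a known linear combination of earlier readings plus $\langle m,\rho_x-\Pi\rho_x\rangle_\rho$.

If the variance vanishes, the reading is a known function of the past. Otherwise, let $e$ be the unit vector in the direction of $\rho_x-\Pi\rho_x$. The reading is then equivalent to a variable $\zeta\sim\mathcal N(\langle m,e\rangle_\rho,1)$.

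The score for $\theta_k$ is thus $\sum\langle v_k,e\rangle_\rho(\zeta-\langle m,e\rangle_\rho)$, a martingale with at most $nN$ steps. The vectors $e$ of unit $i$ form an orthonormal basis of the range of $\Pi_i$, so the score has variance $\mathbb E_\theta\sum_i\|\Pi_iv_k\|^2_\rho$. Apply the van Trees inequality conditionally on the other coordinates, and then Jensen's inequality. $\square$

For $v\in H^1$, put $\|v\|_\alpha^2=v(0)^2+\int_0^1v'^2/\alpha$.

**Lemma 8.** *Assume (A1) and (A3). Then $\mathcal H\subset H^1$, and the norms $\|\cdot\|_\rho$ and $\|\cdot\|_\alpha$ are equivalent on $\mathcal H$. For each $\eta>0$,*
$$\|v\|_\rho^2\le(1+\eta)\|v\|_\alpha^2+C\|v\|^2,\qquad v\in\mathcal H.\tag{20}$$
*If unit $i$ is read at $x_1\le\dots\le x_r$, and $x_0=0$, $x_{r+1}=1$, then for $v\in H^1_0$, with $0/0=0$,*
$$\|\Pi_iv\|_\rho^2\le(1+\eta)\sum_{l=0}^r\frac{\{v(x_{l+1})-v(x_l)\}^2}{\int_{x_l}^{x_{l+1}}\alpha}+C\|v\|_\infty^2 .\tag{21}$$

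*Proof.* The reproducing kernel of $(H^1,\|\cdot\|_\alpha)$ is $\rho^0(x,y)=1+\int_0^{x\wedge y}\alpha$. By (11), $\rho-\rho^0\in H^1\otimes H^1$. Hence $\rho(x,y)=\langle(I+T)\rho^0_x,\rho^0_y\rangle_\alpha$, where $T$ is self-adjoint and Hilbert–Schmidt and $I+T\ge0$.

It follows that $\mathcal H$ is the range of $(I+T)^{1/2}$. Since $T$ is compact, this range is the closed subspace $\ker(I+T)^\perp$. On it, $I+T$ has a bounded inverse $I+T'$ with $T'$ compact, and $\|v\|_\rho^2=\langle(I+T')v,v\rangle_\alpha$. This proves the equivalence of the norms.

If (20) failed for every $C$, there would be a sequence with $\|v_j\|_\alpha=1$, $\|v_j\|\to0$ and $\langle T'v_j,v_j\rangle_\alpha\ge\eta$. Such a sequence tends weakly to $0$, which contradicts the compactness of $T'$.

Finally, let $w$ agree with $v$ at $x_0,\dots,x_{r+1}$ and be an affine function of $\int_0^x\alpha$ between these points. Then $w\in H^1_0$, $\Pi_iw=\Pi_iv$ and $\|w\|\le\|v\|_\infty$. Applying (20) to $w$ gives (21). $\square$

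The lower bounds of Theorems 2 and 3 use the same intervals. Fix $0<\eta<1/4$. By (A3), $\rho(x,x)>0$ on $(0,1)$. We can thus choose an integer $p\ge1/\eta$ such that
$$\mathbb E\{\varepsilon(x)-\varepsilon(x')\}^2\le\eta\,\rho(x,x)\qquad\text{for }x\in[\eta,1-\eta],\ |x-x'|\le1/p.\tag{22}$$
Let $O_j$ be those intervals $(j/p,(j+1)/p)$ that lie in $[\eta,1-\eta]$. Let $I_j\subset O_j$ be the concentric closed interval of length $\beta=(1-\eta)/p$. Put $\alpha_j=\inf_{O_j}\alpha$ and $a_\eta=\beta\sum_j\sqrt{\alpha_j}$. Then $a_\eta\to a$ as $\eta\to0$.

### Proof of Theorem 2

The upper bound is Theorem 1 with $f=f_0$.

For the lower bound, $K$ denotes a new integer. Let $\mathcal V_K$ be the space of $C^{s-1}$ splines of degree $s$ with knots $j/K$ that belong to $\mathcal H$. Let $\mathcal V_K'$ be the subspace of those that vanish outside $\bigcup_jO_j$. In either space, choose a basis $v_1,\dots,v_d$ that is orthonormal in $\mathcal H$ and orthogonal in $L^2$, ordered so that $\lambda_k=\|v_k\|^2$ is nonincreasing. Note that $d\le K+s$.

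**Lemma 9.** *There are constants $C_0$ and $k_0$ such that the following hold for large $K$.*

*(a) In both spaces, $\|v\|^2+\|v^{(s)}\|^2\le C_0K^{2s-2}\|v\|_\rho^2$ and $\lambda_k\le C/k^2$.*

*(b) In both spaces, $\sqrt{\lambda_k}\ge(1-\eta)^3a_\eta/(\pi k)$ for $k_0\le k\le cK$.*

*(c) In $\mathcal V_K$, $\sum_k\lambda_k\ge\int_0^1\rho(x,x)\,dx-C/K$.*

*(d) In $\mathcal V_K'$, $\sum_kv_k(x)^2\le\eta\,\rho(x,x)$ for all $x$.*

The lemma is proved in the next subsection. Take $K=\lfloor(nN/L)^{1/(2s)}\rfloor$. The condition on $N$ means that $e^L\ge\log n$. Hence $L\to\infty$ and
$$\log(K/N)\sim L,\qquad LK^2\ge cN^2\log^2n,\qquad \log K\le C\log n .\tag{23}$$

In either space, give $\theta_k$ the cosine prior on $[-r_k,r_k]$, where
$$r_k^2=\frac{Q}{2C_0K^{2s-2}}\Big(\frac1d+\frac1{k(1+\log d)}\Big).$$
By (a), $m=\sum_k\theta_kv_k$ always belongs to $\mathcal W$. Put $p_k=J_k/n\le1$ and $\epsilon_k=\pi^2/(nr_k^2)$. Bessel's inequality in $L^2$ and Lemma 7 show that every plan and estimator satisfy
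$$n\sup_{m\in\mathcal W}\mathbb E\|\hat m-m\|^2\ge\sum_{k\le d}\frac{\lambda_k}{p_k+\epsilon_k}.\tag{24}$$
Moreover, $\epsilon_k\le CN(LK^2)^{-1}\min(K,k\log K)$. By (a) and (23),
$$\sum_k\epsilon_k\le\frac{CN}L,\qquad \sum_k\lambda_k\epsilon_k\le\frac{CN\log^2K}{LK^2}\le\frac CN .\tag{25}$$

If $e$ runs over an orthonormal basis of the range of $\Pi_i$, then
$$\sum_k\|\Pi_iv_k\|_\rho^2=\sum_e\sum_k\langle v_k,e\rangle_\rho^2\le N .$$
Thus $\sum_kp_k\le N$. When the range is not trivial, the first vector $e$ can be taken equal to $\rho_x/\sqrt{\rho(x,x)}$ for one of the reading times $x$. In $\mathcal V_K'$, this vector contributes at most $\eta$ by (d), so that $\sum_kp_k\le N-1+\eta$.

By passing to subsequences, it is enough to treat two cases.

*Case $N$ constant.* Use $\mathcal V_K'$. By the Cauchy–Schwarz inequality, (b) and (25), the right side of (24) is at least
$$\frac{(\sum_k\sqrt{\lambda_k})^2}{\sum_k(p_k+\epsilon_k)}\ge\frac{(1-\eta)^6a_\eta^2L^2}{\pi^2(N-1+\eta)}\{1-o(1)\}.$$
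In this case $\int\rho(x,x)\,dx=o(L^2/N)$.

*Case $N\to\infty$.* Use $\mathcal V_K$ and split the sum (24) at $k=N$. Since $p_k\le1$, properties (a), (c) and (25) give
$$\sum_{k\le N}\frac{\lambda_k}{p_k+\epsilon_k}\ge\sum_{k\le N}\lambda_k(1-\epsilon_k)\ge\int_0^1\rho(x,x)\,dx-\frac CN .$$
By (b), (23) and (25),
$$\sum_{k>N}\frac{\lambda_k}{p_k+\epsilon_k}\ge\frac{(\sum_{k>N}\sqrt{\lambda_k})^2}{N+CN/L}\ge\frac{(1-\eta)^6a_\eta^2L^2}{\pi^2N}\{1-o(1)\}.$$

Letting $\eta\to0$ proves (8) in both cases. $\square$

### Proof of Lemma 9

We first define an approximation operator $A$. Extend $v\in H^1$ by the value $v(0)$ to the left of $0$. Interpolate it linearly at the multiples of $1/K$, and then apply $s-1$ times the moving average $w\mapsto K\int_{x-1/K}^xw$.

The result $Av$ is a spline of the required type, and $Av(0)=v(0)$. The value $Av(x)$ is an average of values of $v$ within $s/K$ of $x$. The derivative $(Av)'$ is obtained from $v'$ by a doubly stochastic kernel of range $s/K$. By Jensen's inequality,
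$$\|Av-v\|\le C\|v\|_\alpha/K,\qquad \|Av\|_\alpha^2\le(1+C/K)\|v\|_\alpha^2 .\tag{26}$$

(a) Markov's inequality on each polynomial piece gives $\|v^{(s)}\|\le CK^{s-1}\|v'\|$. The first claim then follows from Lemma 8. The span of $v_1,\dots,v_k$ contains a nonzero $v$ that vanishes at $1/k,\dots,(k-1)/k$. For $k\ge2$, Poincaré's inequality gives
$$\lambda_k\|v\|_\rho^2\le\|v\|^2\le\|v'\|^2/k^2\le C\|v\|_\rho^2/k^2 .$$
The case $k=1$ follows from Lemma 8.

(b) Put $t=\pi(k+p)/a_\eta$. Consider the span of the functions
$$\mathbf 1_{I_j}(x)\sin\{\pi l(x-\min I_j)/\beta\},\qquad 1\le l\le t\beta\sqrt{\alpha_j}/\pi .$$
Its dimension is at least $a_\eta t/\pi-p=k$, and its elements satisfy $\|v\|_\alpha\le t\|v\|$. For large $K$, the operator $A$ maps this span into $\mathcal V_K'$.

If $k\le cK$ with $c$ small, (26) gives $\|Av\|\ge(1-\eta)\|v\|$, so $A$ is injective on the span. By (20) and (26), $\|Av\|_\rho\le(1-\eta)^{-2}t\|Av\|$ once $k$ and $K$ are large. The Courant–Fischer theorem gives $\sqrt{\lambda_k}\ge(1-\eta)^2/t$ in both spaces, and (b) follows.

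(c) The function $\rho_x$ is Lipschitz and is $C^2$ on each side of $x$, with bounds uniform in $x$. Thus $(A\rho_x-\rho_x)'$ is $O(1)$ within $s/K$ of $0$ and of $x$, and $O(1/K)$ elsewhere. Add to $A\rho_x$ a linear function of size $O(1/K)$, so that the resulting spline $w$ agrees with $\rho_x$ at $0$ and $1$.

By (A3), $w\in\mathcal V_K$, and by Lemma 8, $\|\rho_x-w\|_\rho^2\le C/K$. Hence
$$\rho(x,x)-\sum_kv_k(x)^2=\operatorname{dist}_\rho(\rho_x,\mathcal V_K)^2\le C/K .$$
Integration in $x$ gives (c).

(d) The sum vanishes outside $\bigcup_jO_j$. If $x\in O_j$ and $x'$ is an endpoint of $O_j$, then $v_k(x)=\langle v_k,\rho_x-\rho_{x'}\rangle_\rho$. The claim follows from Bessel's inequality and (22). $\square$

### Proof of Theorem 3: upper bound

The estimator reproduces Pinsker's filter $\varphi$ [15] from increments. We write $\hat k(u)=\int k(x)e^{-\mathrm iux}dx$ and $q=N-1$.

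*The kernel.* Fix $\eta>0$. Take a near-minimizer in (9), mix it with a small mass at $1$, and condition it on a large compact subset of $(0,\infty)$. By dominated convergence, this gives a compactly supported $\mu$ for which the expression in (9) is less than $\kappa+\eta$. The function $\gamma(u)=\psi_\mu(u)/u^2$ is smooth, bounded and positive on $[-1,1]$. It is the Fourier transform of a compactly supported function.

There is an even $k\in C_c^\infty(\mathbb R)$ such that
$$|1-\hat k(u)\gamma(u)|\le(1+\eta)|u|^{s-\nu}\quad(u\in\mathbb R),\qquad \frac1{2\pi}\int u^{2\nu-2}\hat k^2\gamma\,du<\kappa+\eta .\tag{27}$$
Indeed, $\hat k=\varphi/\gamma$ satisfies both inequalities, the first with constant $1$. Modify $\varphi$ slightly near $\pm1$, and increase it slightly near $0$, so that it becomes smooth, is supported in $[-1,1]$, and equals $1$ near $0$. This gives a Schwartz function satisfying (27) with $1+\eta/2$ in the first inequality. It remains to approximate this function, in the Schwartz topology, by an even compactly supported function with the same moments up to order $s$.

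Put $\Psi_z=z^{-1}\mathbf 1_{[0,z]}*k^{(\nu-1)}$. Let $\mathcal K\in C_c^\infty$ have Fourier transform $\hat k\gamma$, and put $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$. Direct computation and (27) give
$$\int(e^{\mathrm iuz}-1)\hat\Psi_z(u)\,\mu(dz)=(\mathrm iu)^\nu\hat{\mathcal K}(u),\qquad \int z\,\|\Psi_z\|_{L^2(\mathbb R)}^2\,\mu(dz)<\kappa+\eta .\tag{28}$$

*The plan.* Let $h=(a^2/nq)^{1/(2s)}/W$, where $W$ attains the minimum defining $\mathcal C(Q)$. Then $Nh\to0$. Write $\bar x$ for the point of $[0,1]$ nearest to $x$, and $\bar m(x)=m(\bar x)$. For a large constant $C_1$, let $f_n$ be the density proportional to $f_0(\bar x)$ on $[-C_1Nh,1+C_1Nh]$.

For each unit, draw $X\sim f_n$ and $z\sim\mu$ independently. Put $x_j=X+jzh$ and read $Y(\bar x_j)$ for $0\le j\le q$. Define
$$D(x)=\frac{1}{qf_n(X)h^{\nu+1}}\sum_{j=0}^{q-1}\{Y(\bar x_{j+1})-Y(\bar x_j)\}\,\Psi_z\Big(\frac{x-x_j}h\Big).$$
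For $x\in[0,1]$, the range of each $x_j$ covers the support of its kernel factor. Hence (28) gives $\mathbb ED=(\mathcal K_h*\bar m)^{(\nu)}$ on $[0,1]$.

*Variance.* Condition on $(X,z)$. By (11) and $Nh\to0$, the covariance matrix of the $q$ increments has operator norm at most $zh\{\alpha(\bar X)+o(1)\}$. The Gram matrix of the functions $\Psi_z((\cdot-x_j)/h)$ has trace at most $qh\|\Psi_z\|^2_{L^2(\mathbb R)}$. It is banded, so its operator norm is $O(h)$. The increments of $\bar m$ have mean square $O(h^2)$ after averaging over $X$. Therefore
$$\mathbb E\|D\|^2\le\frac{h^{-2\nu}}q\{(\kappa+\eta)V(f_0)+o(1)\}.\tag{29}$$

*Bias.* Extend $m$ to a function $\tilde m$ on $\mathbb R$ by its Taylor polynomials of degree $s-1$ at $0$ and at $1$. Then $\int_{\mathbb R}(\tilde m^{(s)})^2\le Q$. By (27), $\mathcal K$ has integral $1$ and its moments of orders $1,\dots,s-\nu-1$ vanish. Thus $(\mathcal K_h*\tilde m-\tilde m)^{(\nu)}$ is a convolution of $\tilde m^{(s)}$, whose multiplier has modulus $|1-\hat{\mathcal K}(h\omega)|/|\omega|^{s-\nu}$. By Plancherel's theorem,
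$$\|(\mathcal K_h*\tilde m)^{(\nu)}-m^{(\nu)}\|^2\le(1+\eta)^2Qh^{2(s-\nu)} .\tag{30}$$

*Boundary correction.* It remains to estimate $w=\tilde m-\bar m$, which vanishes on $[0,1]$ and is a polynomial on each side. Fix $\epsilon\in(0,1)$ and put $n_0=\lceil nNh\rceil=o(n)$. For each $l=1,\dots,s-1$, reserve $n_0$ units and average their increments $Y(l\epsilon h)-Y(0)$. On $(-\infty,0]$, let $\hat w$ be the polynomial of degree at most $s-1$ that vanishes at $0$ and takes these averages at the nodes $l\epsilon h$. Proceed symmetrically at $1$, and set $\hat w=0$ on $[0,1]$.

At each node, the average differs from the polynomial being estimated by at most $C\{(\epsilon h)^{2s-1}+\epsilon h/n_0\}$ in mean square. Extrapolation over a distance $O(h)$ multiplies this bound by at most $C\epsilon^{2-2s}$. The correction affects only a subset of $[0,1]$ of length $O(h)$, so
$$\mathbb E\|(\mathcal K_h*(\hat w-w))^{(\nu)}\|^2\le Ch^{1-2\nu}\Big(\epsilon h^{2s-1}+\frac{\epsilon^{3-2s}h}{n_0}\Big)=Ch^{2(s-\nu)}\{\epsilon+o(1)\},\tag{31}$$
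where $C$ does not depend on $\epsilon$.

Let $\bar D$ be the average of $D$ over the remaining $n-o(n)$ units, and put $\hat m_\nu=\bar D+(\mathcal K_h*\hat w)^{(\nu)}$. If $\hat w$ were equal to $w$, then (29) and (30) would bound the risk by
$$(1+\eta)^2Qh^{2(s-\nu)}+\{\kappa+\eta+o(1)\}\frac{a^2h^{-2\nu}}{nq}.$$
Combine this with (31) by Minkowski's inequality. Letting $\epsilon\to0$ and then $\eta\to0$ proves the upper bound. $\square$

### Proof of Theorem 3: lower bound

We use localized trigonometric priors and the van Trees inequality, as in proofs of Pinsker's bound [1, 11]. The additional difficulty is that a single prior must be unfavorable for every plan.

*Choice of the prior spectrum.* Let $\mathcal T(Q)$ be the set of continuous functions $t\ge0$, compactly supported in $(0,\infty)$, such that $\pi^{-1}\int u^{2s}t\le Q$. Allow $\mu$ to be any probability measure on $[0,\infty]$; the integrand defining $\psi_\mu$ extends continuously by $0$ at both ends. Put
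$$\Phi(t,\mu)=\frac1\pi\int_0^\infty\frac{u^{2\nu}t(u)}{1+t(u)\psi_\mu(u)}\,du .$$
We claim that
$$\sup_{t\in\mathcal T(Q)}\ \min_\mu\ \Phi(t,\mu)\ge\mathcal C(Q).\tag{32}$$

The function $\Phi$ is concave in $t$. It is convex and continuous in $\mu$, which ranges over a weakly compact convex set. Under these conditions, Fan's minimax theorem [8] allows the supremum and the minimum to be exchanged. We may therefore fix $\mu$.

Put $\psi=\psi_\mu+\epsilon\psi_{\mu_0}$, with $\epsilon>0$ and $\mu_0$ uniform on $[1,2]$. Then $\psi(u)$ is at least a positive multiple of $\min(u^2,1)$. Define $t_W(u)=\{(W/u)^{s-\nu}-1\}_+/\psi(u)$, and choose $W$ by continuity so that $\pi^{-1}\int u^{2s}t_W=Q$. We have the identity
$$\frac{t_W}{1+t_W\psi}=\frac{\varphi(u/W)^2}{\psi}+\Big(\frac uW\Big)^{2(s-\nu)}t_W .$$
For any lag distribution, $\psi_\mu(Wu)=W\psi_{\mu'}(u)$, where $\mu'$ is the law of $Wz$. By (9),
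$$\Phi(t_W,\mu)\ge\frac{\kappa W^{2\nu}}{1+\epsilon}+QW^{-2(s-\nu)}\ge\frac{\mathcal C(Q)}{1+\epsilon}.$$
Cutting off $t_W$ near $0$, using monotone convergence, and letting $\epsilon\to0$ proves (32).

*The prior.* Put $Q'=(1-\eta)^2Q$. Fix $t\in\mathcal T(Q')$ such that $\Phi(t,\mu)\ge\mathcal C(Q')-\eta$ for all $\mu$. From now on, let
$$B=n(N-1),\qquad W=(B/a_\eta^2)^{1/(2s)},\qquad \omega_k=2\pi k/\beta,\qquad u_k=\omega_k/W\qquad(k\ge1).$$
Take smooth functions $0\le\chi_j\le1$, supported in $O_j$ and equal to $1$ on $I_j$. Let $v_{jk1}$ and $v_{jk2}$ be the real and imaginary parts of $\sqrt{2/\beta}\,\chi_j(x)e^{\mathrm i\omega_kx}$. Set
$$m=\sum_{j,k,l}\theta_{jkl}v_{jkl},\qquad \theta_{jkl}=\sigma_{jk}\xi_{jkl},\qquad \sigma_{jk}^2=\frac{\sqrt{\alpha_j}}{a_\eta}W^{-2s-1}t(u_k).$$
The $\xi_{jkl}$ are i.i.d. with mean $0$, variance $1$, and a smooth compactly supported density of information at most $1+\eta$. A smoothly truncated and rescaled normal density has these properties. Terms with $\sigma_{jk}=0$ are omitted.

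The quantity $\|m\|^2+\|m^{(s)}\|^2$ is a quadratic form in $O(W)$ variables $\xi_{jkl}$. By Leibniz's rule and Parseval's identity, its matrix has norm $O(1/W)$, so its variance is $O(1/W)$. Its mean is at most
$$\frac{1}{(1-\eta)\pi}\int u^{2s}t+o(1)\le(1-\eta)Q+o(1).$$
Hence $\mathbb P(m\notin\mathcal W)\to0$.

On $\bigcup_jI_j$, the functions $v_{jkl}^{(\nu)}$ are orthogonal, with squared norms $\omega_k^{2\nu}$. Any estimator $\hat m_\nu$ thus yields estimators $\hat\theta_{jkl}$ such that
$$\|\hat m_\nu-m^{(\nu)}\|^2\ge\sum_{j,k,l}\omega_k^{2\nu}(\hat\theta_{jkl}-\theta_{jkl})^2 .$$
We may clip each $\hat\theta_{jkl}$ to the support of its prior, after which the right side is always $O(W^{-2(s-\nu)})$. By Lemma 7,
$$\sup_{m\in\mathcal W}\mathbb E\|\hat m_\nu-m^{(\nu)}\|^2\ge\sum_{j,k,l}\frac{\omega_k^{2\nu}\sigma_{jk}^2}{1+\eta+\sigma_{jk}^2J_{jkl}}-o(W^{-2(s-\nu)}).\tag{33}$$

*Information of an arbitrary plan.* For $x<y$,
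$$|\chi_j(y)e^{\mathrm i\omega y}-\chi_j(x)e^{\mathrm i\omega x}|^2=\{\chi_j(y)-\chi_j(x)\}^2+\chi_j(x)\chi_j(y)\,|1-e^{\mathrm i\omega(y-x)}|^2 .$$
The first term is $O((y-x)^2)$. The second vanishes if $x=0$ or $y=1$. It is nonzero for at most one $j$, and in that case $\int_x^y\alpha\ge\alpha_j(y-x)$.

Each unit has at most $N-1$ gaps between consecutive readings. Complete them with gaps of length $0$ to a total of $B$ over all units. Let $\mu$ be the expected empirical distribution of these lengths after multiplication by $W$. Summing (21) gives
$$\frac\beta2\sum_{j,l}\alpha_jJ_{jkl}\le(1+\eta)BW\{\psi_\mu(u_k)+C/W\}.\tag{34}$$

For each $k$, apply Jensen's inequality to the sum over $(j,l)$ in (33), with the weights $\beta\sqrt{\alpha_j}/(2a_\eta)$, which add up to one. By (34) and $B=a_\eta^2W^{2s}$, the sum in (33) is at least
$$\frac{W^{-2(s-\nu)}}{1+\eta}\cdot\frac{2}{\beta W}\sum_k\frac{u_k^{2\nu}\,t(u_k)}{1+t(u_k)\{\psi_\mu(u_k)+C/W\}} .$$
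The points $u_k$ have spacing $2\pi/(\beta W)$, and every $\psi_\mu$ is $2$-Lipschitz. The second factor is therefore $\Phi(t,\mu)+o(1)$, uniformly in $\mu$. We conclude that
$$\mathcal R_\nu(n,N)\ge\Big(\frac{a_\eta^2}{B}\Big)^{1-\nu/s}\,\frac{\mathcal C(Q')-\eta-o(1)}{1+\eta}.$$
Letting $\eta\to0$ completes the proof. $\square$

### Proof of Corollary 4

If $N\le\log^3n$, Theorem 2 applies with $L\sim(\log n)/(2s)$.

If $N>\log^3n$, the upper bound follows by using only $\lfloor\log^3n\rfloor$ readings per unit. For the lower bound, apply (24) in $\mathcal V_K$ with $K$ fixed. Then $\epsilon_k\to0$ and $p_k\le1$, so Lemma 9(c) gives
$$\liminf n\mathcal R_0(n,N)\ge\int_0^1\rho(x,x)\,dx-C/K.$$
Now let $K\to\infty$. $\square$

### Proof of Proposition 5

For a common design, at least $N$ of the $2N$ open intervals $(j/2N,(j+1)/2N)$ contain no design point. Place a smooth bump of height $cN^{-s}$ on each of them. This gives $m\in\mathcal W$ with $\|m^{(\nu)}\|^2\ge cN^{-2(s-\nu)}$, and the data have the same law under $m$ and $-m$.

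For independent times, take $v_k=\sqrt2\sin(\pi kx)$ for $K<k\le2K$, with cosine priors of half-width $cK^{-s-1/2}$. The prior is then supported in $\mathcal W$. In (21), the gap between two points $x$ and $y$ contributes at most $C\min(K^2|x-y|,|x-y|^{-1})$. Summing over all pairs of points and taking expectations gives $J_k\le CnN^2\log(eK)$. By Lemma 7, the maximal risk is at least
$$\frac{cK^{2\nu+1}}{nN^2\log(eK)+K^{2s+1}} .$$
Take $K=\lceil(nN^2\log n)^{1/(2s+1)}\rceil$. $\square$

### Proof of Corollary 6

Let $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. The bound on $\mathcal Sm-m$, together with (14) and (19), gives
$$n\,\mathbb E\|\hat m-m-\bar\varepsilon\|^2=O(L^2/N)\to0 .$$
The result follows from the central limit theorem in $L^2[0,1]$ applied to $\sqrt n\,\bar\varepsilon$. $\square$
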